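# Tight Guarantees for Adaptive Influence Maximization with Priority under a Random Greedy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

*Influence maximization with priority* (IMP) asks for $k$ seeds of maximum spread that activate at least $T$ nodes of a priority set. The adaptive algorithm AAS of Wang et al. spends $K$ of its seeds on $\alpha$-approximate greedy steps, and is claimed to have ratio $1-e^{-\alpha K/k}$. However, $K$ is a random variable that depends on the cascades. We show that the claim fails whether the expectation is taken inside or outside the exponential. We then determine what $K$ does certify, for directed networks under the independent cascade model with full-adoption feedback.

With $q=1-\alpha/k$, the ratio of AAS is at least $\max_{0\le h\le k}\mathbb E[q^{\max(h-K,0)}-q^h]$. This is tight for every $k\ge2$ and every distribution of $K$ on $\{1,\dots,k\}$. In particular, the best per-run formula that keeps the classical ratio at $K=k$ is $q^{k-K}-q^k$. For exact greedy steps, the best guarantee in terms of $x=\mathbb E[K]/k$ alone is $1-e^{-t}$, where $x=1-(1-t)e^{-t}$. As $x\to0$, this is asymptotically half of the claimed value. Unless NP = RP, no polynomial-time policy that always meets the threshold improves this ratio by a constant on the instances where exact AAS has $\mathbb E[K]/k$ close to $x$.

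## 1 Introduction

Influence maximization (IM) selects $k$ users of a social network so that a cascade started from them reaches as many users as possible [9]. When a campaign must also reach $T\le k$ members of a designated group, one obtains the IMP problem of Pham et al. [11]. The algorithms of [11, 12] divide the budget between the two goals. Their ratios are *data-dependent*: they grow with the number of seeds spent greedily on the total spread.

Wang et al. [12] bring this approach to the adaptive setting, where each cascade is observed before the next seed is chosen. Their algorithm, Adaptive-Alternation-Selection (AAS), takes a greedy step whenever the threshold leaves room for one. Their Theorem 4.2 inserts the number $K$ of greedy steps into the classical bound $1-e^{-\alpha K/k}$, and their experiments report this value as the approximation ratio.

However, the classical bound concerns a number of steps fixed in advance. In AAS, a successful cascade can activate priority nodes and so pay for further greedy steps. The additional steps may therefore arrive precisely when little is left to gain. This raises two questions. What does a random greedy budget certify? And could a different algorithm deliver the stronger bound?

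We answer both. The main obstacle to a tight example is that it needs a rare event that activates almost everything of value. The obvious implementation is a weak edge to a hub, but then the greedy rule seeds the hub. We replace the hub by a polynomial-size, slightly supercritical branching network in which no node is noticeably better than the root. Our contributions are as follows.

- We prove a guarantee in terms of the distribution of $K$, valid however the greedy steps are interrupted. (Section 3)
- We match it on directed acyclic networks for every distribution on $\{1,\dots,k\}$. This refutes the claimed ratio, characterizes all valid per-run formulas, and gives the tight bound in terms of $\mathbb E[K]/k$. (Section 4)
- For exact greedy steps, we show that the bound in terms of $\mathbb E[K]/k$ is optimal among all polynomial-time policies that always meet the threshold, unless NP = RP. (Section 5)

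The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem Definition

**Diffusion model.** In the independent cascade (IC) model, each edge of a directed graph $G=(V,E)$ is *live* independently with a given probability. A *sure* edge has probability 1. A node is *active* if it is reachable from a seed along live edges. Given an active set $A$, let $\Delta(v|A)$ be the expected number of nodes reachable from $v$ in $G-A$. It is zero for $v\in A$.

**Policies.** A policy chooses at most $k$ seeds one at a time, possibly at random. After each choice it sees the status of every edge leaving an active node (*full-adoption feedback*). Its spread $\sigma(\pi)$ is the expected final number of active nodes.

**Problem statement.** An instance consists of $G$, a priority set $P\subseteq V$, and integers $k\ge2$ and $0\le T\le\min\{k,|P|\}$. A policy is *safe* if it activates at least $T$ nodes of $P$ with probability 1. Let $\mathrm{OPT}$ be the largest spread of a safe policy, and let $\mathrm{OPT}_{\rm IM}\ge\mathrm{OPT}$ be the largest spread of any policy.

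We write $x_+=\max\{x,0\}$, and $\langle x\rangle$ for the point mass at $x$.

### 2.2 The Existing Guarantee Revisited

**The AAS algorithm.** After $i$ seeds have produced the active set $A$, the *slack* is
$$(k-i)-(T-|A\cap P|).$$
Fix $\alpha\in(0,1]$. An *$\alpha$-AAS policy* [12] performs $k$ steps of two kinds.

- If the slack is at least 1, it takes a *greedy step*. It draws a seed $u$ with $\mathbb E[\Delta(u|A)]\ge\alpha\max_v\Delta(v|A)$, conditionally on the history.
- Otherwise it takes a *priority step*. It seeds a node with the largest *priority gain*, meaning the expected number of newly activated nodes of $P$.

Let $K$ be the number of greedy steps. In [12] it is called $k^c$, the factor $\alpha$ is $1-\epsilon$, and priority gains are estimated by sampling. We call the case $\alpha=1$ *exact AAS*.

A priority step that seeds a node outside $P$ may gain nothing, so in general one should restrict it to inactive nodes of $P$ to ensure safety. Our guarantee holds for any rule for priority steps. On our lower-bound instances, the restricted and unrestricted rules coincide and are safe.

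**Limitations.** Theorem 4.2 of [12] compares an expectation with the random quantity $1-e^{-\alpha K/k}$. Its two natural readings are
$$\sigma(\pi)\ge\mathbb E\big[1-e^{-\alpha K/k}\big]\,\mathrm{OPT},\tag{1}$$
$$\sigma(\pi)\ge\big(1-e^{-\alpha\mathbb E[K]/k}\big)\,\mathrm{OPT}.\tag{2}$$
The proof there applies a recurrence between unconditional expectations $K$ times, which presupposes that $K$ is constant. We will see that both readings are false.

## 3 Guarantee for a Random Greedy Budget

Throughout Sections 3 and 4, $q=1-\alpha/k$.

### 3.1 The Residual Optimum

Let $Z(A)$ be the largest spread of a $k$-seed policy on $G-A$, with no threshold. Thus $Z(\emptyset)=\mathrm{OPT}_{\rm IM}$.

**Lemma 3.1.** *For every active set $A$:*

*(a) $Z(A)\le Z(\emptyset)$;*

*(b) $Z(A)\le k\max_v\Delta(v|A)$;*

*(c) if seeding $v$ turns $A$ into $A'$, then $Z(A)\le\Delta(v|A)+\mathbb E[Z(A')]$.*

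Parts (b) and (c) are the usual consequences of adaptive submodularity and monotonicity [6]. Part (a) uses more of the IC model, and some extra property is needed.

To see this, take $k$ items, each of which reveals a common state. A set $S$ is worth $|S|$ in the good state, which has probability $k^{-1/2}$, and $\min\{|S|,1\}$ otherwise. This objective is adaptive monotone and adaptive submodular. Stop greedy after one step in the good state, and after $k$ steps otherwise. Then $K=k$ with probability $1-k^{-1/2}$, yet the ratio is at most $k^{-1/2}$.

### 3.2 Theoretical Analysis

For a distribution $\mu$ on $\{0,\dots,k\}$, define
$$R(\mu)=\max_{h\in\{0,\dots,k\}}\ \mathbb E_{K\sim\mu}\big[q^{(h-K)_+}-q^h\big].\tag{3}$$

**Theorem 3.2.** *Let $\pi$ be any policy that decides before each step, from the history, whether to take a greedy step or an arbitrary one. If its number of greedy steps has distribution $\mu$, then $\sigma(\pi)\ge R(\mu)\,\mathrm{OPT}_{\rm IM}$. In particular, this holds for every $\alpha$-AAS policy.*

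The next lemma describes the worst case.

**Lemma 3.3.** *For every $\mu$ there are independent random variables $Y\le D$, with values in the support of $\mu$, such that*
$$\mu=\mathbb E\big[q^Y\langle Y\rangle+(1-q^Y)\langle D\rangle\big]\qquad\text{and}\qquad R(\mu)=1-\mathbb E[q^Y].$$

In words, the policy gets $Y$ attempts at a single prize, each succeeding with probability $\alpha/k$. If all fail, then $K=Y$. If one succeeds, then $K$ rises to $D$, but the extra steps are worthless.

## 4 Matching Instances

We now realize this experiment in the IC model. Section 4.1 introduces the gadgets, Section 4.2 assembles them, and Section 4.3 states the consequences.

### 4.1 Gadgets

**Lemma 4.1 (Lottery).** *Let $0<\gamma<\beta\le1/2$, and let $N$ target nodes be given. There is an acyclic IC network of size $\mathrm{poly}(N,1/\gamma)$, leading from a root through new interior nodes to the targets, such that:*

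*(a) the root and each interior node reach at least one target with probability at most $\beta$;*

*(b) the root reaches all targets with probability at least $\beta-\gamma$.*

*For rational parameters it can be built in polynomial time.*

We call this network a *$(\beta,\gamma)$-lottery*. Its nodes are the root and the interior nodes. It *fires* if one of its active nodes reaches a target through its live edges, and it *wins* if all targets are reached in this way. Different lotteries share only targets, and no outside edge enters a node of a lottery.

**Decoys.** Let $B\ge1$ and $N=\lceil B/\beta\rceil$. A *$(B,\beta)$-decoy* is a priority node that is the root of a $(\beta,1/(2N))$-lottery whose targets are $N$ private priority sinks. An unused decoy has priority gain at least $\beta N+1/2$. Its interior nodes and targets have priority gain at most $\beta N$.

Suppose an instance contains $k$ such decoys, and every node outside these gadgets has priority gain at most $B$. Then every priority step seeds an unused decoy. This always adds at least one priority node, and it adds exactly one with probability at least $1-\beta$. Hence the slack never becomes negative, and AAS is safe.

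**Weights.** We describe instances using rational node weights, which are zero unless specified. As in [2], weight $w$ is implemented by sure edges to $Mw$ private non-priority leaves. If the weighted graph has $n_0$ nodes, then spreads and marginal gains divided by $M$ differ from their weighted versions by at most $(n_0+k)/M$. A large $M$ therefore preserves strict comparisons, and preserves ratios up to any desired error.

### 4.2 Construction

Let $\mu$ be a distribution on $\{1,\dots,k\}$, take $Y,D$ from Lemma 3.3, and let $\eta\in(0,\alpha/k)$ be a small rational. Set $T=k-1$. The graph has four parts.

1. There are priority nodes $o_1,\dots,o_k$. Each $o_i$ has a sure edge to a *prize* $z_i$ of weight $1/k$.
2. There are priority sinks $p_1,\dots,p_{k-1}$. For each $X\in\{Y,D\}$ there is a separate *$X$-counter*, which is a path $a_1\to\dots\to a_k$. The edge $a_j\to a_{j+1}$ has probability $\Pr[X>j\mid X\ge j]$ (zero if undefined), and $a_{j+1}$ has a sure edge to $p_j$. Activating the head $a_1$ thus draws $X$ and activates $p_1,\dots,p_{X-1}$.
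3. There are nodes $u_1,\dots,u_k$, where $u_i$ has weight $(k+1-i)\eta$. Each is the root of its own $(\alpha/k,\eta/2)$-lottery. The targets are all the prizes and the head of the $D$-counter. Node $u_1$ also has a sure edge to the head of the $Y$-counter.
4. There are $k$ decoys with parameters $(k,\eta)$.

### 4.3 Theoretical Analysis

**Theorem 4.2.** *Let $k\ge2$, $\alpha\in(0,1]$ and $\delta>0$, and let $\mu$ be any distribution on $\{1,\dots,k\}$. There are an acyclic instance and a safe $\alpha$-AAS policy $\pi$ such that the distribution of $K$ is within total variation distance $\delta$ of $\mu$, and*
$$\sigma(\pi)\le(R(\mu)+\delta)\,\mathrm{OPT}.$$
*For $\alpha=1$, this holds for exact AAS under every tie-breaking rule.*

The policy against which $\pi$ is compared is a fixed seed set that meets the threshold in every realization.

To report a ratio from observed runs, as in [12], one needs a formula that can be averaged over runs. Fix $k$ and $\alpha$. Call a function $c:\{0,\dots,k\}\to\mathbb R$ with $c(0)=0$ *valid* if $\sigma(\pi)\ge\mathbb E[c(K)]\,\mathrm{OPT}$ for every instance and every $\alpha$-AAS policy.

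**Corollary 4.3.** *A function $c$ is valid if and only if*
$$q^i c(i)+(1-q^i)c(j)\le1-q^i\qquad\text{for all }1\le i\le j\le k.\tag{4}$$
*Among valid functions with the classical value $c(k)=1-q^k$, the pointwise largest is*
$$c^*(K)=q^{k-K}-q^k.$$
*Moreover, $R(\mu)<\mathbb E_\mu[1-q^K]$ for every $\mu$ on $\{1,\dots,k\}$ that is not a point mass.*

In the classical analysis of $k$ greedy steps, the first $K$ steps contribute $1-q^K$ and the last $K$ contribute $c^*(K)$. A random greedy budget must therefore be credited as the *last* $K$ steps.

For $x\in[0,1]$, define $r_\alpha(x)=1-e^{-\alpha t}$, where $t\in[0,1]$ is the unique solution of $x=1-(1-t)e^{-\alpha t}$.

**Corollary 4.4.** *Every $\alpha$-AAS policy satisfies $\sigma(\pi)\ge r_\alpha(\mathbb E[K]/k)\,\mathrm{OPT}$. Conversely, for every $x\in(0,1)$, every $\delta>0$ and all large $k$, some instance and some safe $\alpha$-AAS policy have $|\mathbb E[K]/k-x|\le\delta$ and ratio at most $r_\alpha(x)+\delta$.*

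As $x\to0$ we have $r_\alpha(x)\sim\alpha x/(1+\alpha)$, so (2) overstates the ratio by a factor approaching $1+\alpha$. For $\alpha=1$ and $k\to\infty$, the extremal distribution of $K/k$ is
$$\mu_t=e^{-t}\langle t\rangle+(1-e^{-t})\langle1\rangle.$$

**Table 1: Claimed and true worst-case ratios for $\mu_t$**

| $t$ | $\mathbb E[K]/k$ | Claim (1) | Claim (2) | True ratio |
|---|---|---|---|---|
| 0.10 | 0.186 | 0.146 | 0.169 | 0.095 |
| 0.25 | 0.416 | 0.312 | 0.340 | 0.221 |
| 0.50 | 0.697 | 0.487 | 0.502 | 0.393 |

For $\alpha=1$, the relevant choices in Theorem 4.2 are strict maximizers, up to identical decoys. The counterexamples therefore also apply to the sampling implementation of [12] once $\epsilon$ is small enough and its priority sample is large enough.

## 5 Hardness for All Efficient Policies

The instances of Section 4 are easy for an algorithm that ignores the lotteries. We now make the alternative computationally hard to find. In this section $q=1-1/k$, and $K$ always refers to exact AAS on the given instance.

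### 5.1 Construction

Fix $t\in(0,1)$ and a small $\delta>0$, and put $\tau=(1-t)e^t\in(0,1)$. Take a maximum coverage instance $(U,\mathcal S,k)$ in which every set has size $|U|/k$. By duplicating elements, assume $|U|\ge k^2(|\mathcal S|+k)$. Set $T=\lfloor\tau k\rfloor$ and build the following graph.

1. Each $\omega\in U$ has a prize $z_\omega$ of weight $1/|U|$, a *relay* $y_\omega$, and a priority sink $p_\omega$. The edge $y_\omega\to p_\omega$ has probability $\tau k/|U|$.
2. Each $S\in\mathcal S$ has a *set node* with sure edges to $z_\omega$ and $y_\omega$ for all $\omega\in S$.
3. There are nodes $u_1,\dots,u_k$, each of weight $\delta/k$. Each has an edge of probability $1/k$ to every relay. Each is also the root of its own $(1/k,1/k^2)$-lottery, whose targets are all the $z_\omega$ and $p_\omega$. We call these the *main* lotteries.
4. There are $k$ decoys with parameters $(|U|,1/k^2)$.

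A policy that knows a perfect cover gains priority nodes fast enough to seed almost the whole cover. Overlapping seeds gain them more slowly, and exhaust the slack after about $tk$ steps.

### 5.2 Theoretical Analysis

Let $\mathcal I(t,\xi)$ be the class of acyclic instances on which exact AAS is safe and $K/k$ can be coupled with some $X\sim\mu_t$ so that $\mathbb E|K/k-X|\le\xi$.

**Theorem 5.1.** *Fix $t\in(0,1)$ and $\xi>0$. Unless NP = RP, no randomized polynomial-time policy is safe and has spread at least $(1-e^{-t}+\xi)\,\mathrm{OPT}$ on every instance of $\mathcal I(t,\xi)$.*

**Corollary 5.2.** *Assume NP $\ne$ RP, and let $\pi$ be any safe randomized polynomial-time policy.*

*(a) For all $x\in(0,1)$ and $\xi>0$, some instance has $|\mathbb E[K]/k-x|\le\xi$ and $\sigma(\pi)<(r_1(x)+\xi)\,\mathrm{OPT}$.*

*(b) If $c:[0,1]\to\mathbb R$ is continuous and $\sigma(\pi)\ge\mathbb E[c(K/k)]\,\mathrm{OPT}$ on all instances, then $c(x)\le(e^x-1)(1-c(1))$ for all $x$.*

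For $c(1)=1-1/e$, part (b) gives $c(x)\le(e^x-1)/e$, which is the limit of $c^*$ for $\alpha=1$. So the claimed ratio cannot be recovered by replacing AAS with another efficient safe algorithm.

## 6 Related Work

**IM with side constraints.** Kempe et al. [9] formulate IM and prove the greedy ratio $1-1/e$, which is optimal by Feige's theorem [4]. Pham et al. [11] introduce IMP, and Gershtein et al. [5] study IM with constraints on several groups. Wang et al. [12] propose AAS and a non-adaptive algorithm, SAR. Our counterexamples concern only the guarantee of AAS.

**Adaptive greedy.** Golovin and Krause [6] prove the bound $1-e^{-\alpha\ell/k}$ for a fixed number $\ell$ of steps, and Lemma 3.1(c) uses their concatenation of policies. Huang et al. [8] allow steps that are approximately greedy in expectation. Chen et al. [2] give IC instances on which $1-1/e$ is tight.

The closest result on a random number of steps is Lemma 1 of Esfandiari et al. [3], which is developed further by Weitzman and Sabato [13]. It shows that greedy obtains $1-e^{-\ell/(k+1)}$ with $\ell$ steps in expectation, provided it stops when the marginal gains fall below a threshold. That rule spends steps where they are most useful. The rule of AAS need not, and Theorems 3.2 and 4.2 determine the worst case over all rules. A different gap in an adaptive greedy analysis, for minimum-cost cover, was found by Nan and Saligrama [10].

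**Techniques.** The lottery is modeled on the classical fixed-point equation for the survival of a branching process [1]. Lemma 3.3 is a fractional knapsack argument. Completing a partial cover greedily, as at the end of the proof of Theorem 5.1, is a standard way to use [4].

## 7 Conclusion

We determined what the number of greedy steps certifies in adaptive IMP on directed IC networks. The ratio (3) is tight for every distribution on $\{1,\dots,k\}$, and experiments can use $q^{k-K}-q^k$ as a valid per-run formula. For exact greedy steps, no efficient safe policy improves the bound in terms of the mean unless NP = RP. Our instances use tuned edge probabilities. Whether the same loss occurs with the inverse in-degree probabilities used in the experiments of [12] remains open.

## References

[1] K. B. Athreya and P. E. Ney. *Branching Processes*. Springer, 1972.

[2] W. Chen, B. Peng, G. Schoenebeck, and B. Tao. Adaptive greedy versus non-adaptive greedy for influence maximization. AAAI 2020. arXiv:1911.08164.

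[3] H. Esfandiari, A. Karbasi, and V. Mirrokni. Adaptivity in adaptive submodularity. COLT 2021. arXiv:1911.03620.

[4] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45(4), 1998.

[5] S. Gershtein, T. Milo, and B. Youngmann. Multi-objective influence maximization. EDBT 2021.

[6] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR* 42, 2011.

[7] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[8] K. Huang et al. Efficient approximation algorithms for adaptive influence maximization. *VLDB J.* 29, 2020.

[9] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

[10] F. Nan and V. Saligrama. Comments on the proof of adaptive stochastic set cover based on adaptive submodularity and its implications for the group identification problem. *IEEE Trans. Inf. Theory* 63(11), 2017.

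[11] C. V. Pham et al. Influence maximization with priority in online social networks. *Algorithms* 13(8), 2020.

[12] J. Wang, Y. Wu, X. Wang, C. Chen, Y. Zhang, and L. Qin. Effective influence maximization with priority. WWW 2025. Statements and numbering refer to the submitted manuscript.

[13] S. Weitzman and S. Sabato. Adaptive combinatorial maximization: Beyond approximate greedy policies. arXiv:2404.01930, 2024.

## A Appendix

### A.1 Standard Tools

We use three inequalities.

- **Hoeffding.** The average of $N$ independent $[0,1]$-valued variables deviates from its mean by more than $s$ with probability at most $2e^{-2Ns^2}$.
- **Kolmogorov.** For independent centered variables of total variance $v$, some partial sum exceeds $s$ in absolute value with probability at most $v/s^2$.
- **Harris [7].** For decreasing events of independent edge variables, the probability of the intersection is at least the product of the probabilities.

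**Theorem A.1** (Feige [4], construction in the proof of Theorem 5.3). *For every $\delta'>0$, the following is NP-hard. Given $(U,\mathcal S,k)$ with all sets of size $|U|/k$, distinguish between (YES) some $k$ sets partition $U$, and (NO) any $k$ sets cover at most a $1-1/e+\delta'$ fraction of $U$.*

### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** Given any history with active set $A$, no live edge leaves $A$, and the edges of $G-A$ retain their independent distributions.

(a) Run an optimal policy for $G-A$ inside $G$, ignoring the edges incident with $A$. Its simulated active set is always contained in the true one. So all the feedback it needs is available, and the true spread is at least $Z(A)$.

(b) A step of a policy on $G-A$ has conditional expected gain $\Delta(v|B)$ for some $v$ and some $B\supseteq A$. This is at most $\Delta(v|A)$. Sum over the steps.

(c) After seeding $v$, simulate an optimal policy for $G-A$ from its beginning, on the same edge outcomes. As in (a), the simulation is possible, and the expected total gain is at least $Z(A)$. Given the feedback from $v$, the simulation is a $k$-seed policy on $G-A'$, so its expected gain is at most $Z(A')$. ∎

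**Proof of Theorem 3.2.** Fix $h$ and put $\lambda_j=q^{(h-j)_+}$. Then $0<\lambda_j\le1$ and $q\lambda_{j+1}\le\lambda_j$. When the active set is $A$ and $j$ greedy steps have been taken, define
$$\Psi=|A|+(1-\lambda_j)Z(A).$$
Consider a step with conditional expected gain $g$ that changes the coefficient from $\lambda$ to $\lambda'$. By Lemma 3.1(c), the conditional expected change of $\Psi$ is at least
$$g+(1-\lambda')(Z(A)-g)-(1-\lambda)Z(A)=\lambda'g-(\lambda'-\lambda)Z(A).$$
For a non-greedy step, $\lambda'=\lambda$ and this is nonnegative. For a greedy step, Lemma 3.1(b) gives $g\ge(1-q)Z(A)$, so it is at least $(\lambda-q\lambda')Z(A)\ge0$.

Hence $\mathbb E[\Psi_{\rm final}]\ge(1-q^h)Z(\emptyset)$. By Lemma 3.1(a),
$$\mathbb E[\Psi_{\rm final}]\le\sigma(\pi)+\mathbb E[1-\lambda_K]\,Z(\emptyset).$$
Combining the two bounds and maximizing over $h$ proves the theorem. ∎

**Proof of Lemma 3.3.** If $\mu=\langle0\rangle$, take $Y=D=0$. Otherwise let $h$ be the least index with $\sum_{j\le h}\mu_jq^{-j}\ge1$. Put $y_j=\mu_jq^{-j}$ for $j<h$, put $y_h=1-\sum_{j<h}y_j$, and put $y_j=0$ for $j>h$.

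Then $y$ is a distribution with $y_jq^j\le\mu_j$ for all $j$, and $\rho=1-\sum_jy_jq^j$ is positive. The numbers $d_j=(\mu_j-y_jq^j)/\rho$ form a distribution on $\{h,\dots,k\}$. Independent $Y\sim y$ and $D\sim d$ give the stated mixture.

For any $h'$, we have $q^{(h'-j)_+}=\min\{1,q^{h'-j}\}$. Therefore
$$\mathbb E_\mu\big[q^{(h'-K)_+}\big]\le\sum_jy_jq^jq^{h'-j}+\rho=q^{h'}+\rho.$$
Equality holds for $h'=h$, because $Y\le h\le D$. Thus $R(\mu)=\rho$. ∎

### A.3 Proofs for Section 4

**Proof of Lemma 4.1.** *Parameters.* Let
$$\varphi(\theta)=\frac{\theta}{1-e^{-\theta}}=\frac\theta2+\frac\theta2\coth\frac\theta2.$$
Since $x\coth x$ is increasing, $\varphi$ has slope at least $1/2$. Put
$$\kappa=\gamma/100,\qquad\theta_\beta=-\ln(1-\beta),\qquad\theta_*=\theta_\beta-\gamma/2\in(\kappa,1).$$
Then $\varphi(\theta_\beta)-\varphi(\theta_*)\ge25\kappa$ and $\varphi(\theta_\beta)<2$. So the inequalities
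$$(1+3\kappa)\varphi(\theta_*)\le m\le(1-\kappa)\varphi(\theta_\beta)\tag{5}$$
define an interval of length at least $17\kappa$. Choose a rational $m$ in it.

Let $x_0=\lceil(N/\beta)\ln(N/\kappa)\rceil$ and $\theta_0=\kappa/x_0$. Let $L$ be the least integer with $(1+\kappa)^L\theta_0\ge1$. Let $W=\lceil4\ln(L/\kappa)/(\kappa\theta_0)\rceil$ and $\nu=m/W\le\kappa$. The integers $x_0,L,W$ are polynomial in $N$ and $1/\gamma$, and rounding them further up in turn does no harm.

*Network.* Layer 0 is the root, and each of the layers $1,\dots,L$ has $W$ nodes. Each node of a layer below $L$ has an edge of probability $\nu$ to every node of the next layer. Each node of layer $L$ has an edge of probability $\beta/N$ to every target.

(a) The claim holds in layer $L$ by a union bound. Suppose it holds in the layer after a node $v$. For each $w$ in that layer, the event that $v\to w$ is live and $w$ reaches a target is increasing, and has probability at most $\nu\beta$. By Harris's inequality and (5), $v$ reaches no target with probability at least
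$$(1-\nu\beta)^W\ge e^{-m\beta/(1-\kappa)}\ge e^{-\beta\varphi(\theta_\beta)}=1-\beta.$$

(b) Let $X_\ell$ be the number of nodes in layer $\ell$ reached from the root. Given $X_\ell=x$, the variable $X_{\ell+1}$ is binomial with parameters $W$ and $1-(1-\nu)^x$. For $\theta\in[\theta_0,\theta_*]$ it follows that
$$\mathbb E[e^{-\theta X_{\ell+1}}\mid X_\ell=x]\le e^{-H},\qquad H=W(1-e^{-\theta})(1-e^{-\nu x}).$$
If $\nu x\le\kappa$, then (5) gives $H\ge(1-\kappa)m\theta x/\varphi(\theta_*)\ge(1+\kappa)\theta x$. If $\nu x>\kappa$, then $H\ge W\theta_0\kappa/4\ge\ln(L/\kappa)$. Hence, with $\theta'=\min\{(1+\kappa)\theta,\theta_*\}$,
$$\mathbb E[e^{-\theta X_{\ell+1}}]\le\mathbb E[e^{-\theta'X_\ell}]+\kappa/L.$$
Apply this $L$ times, starting with $\theta_0$ in layer $L$. Since $X_0=1$, we obtain $\mathbb E[e^{-\theta_0X_L}]\le e^{-\theta_*}+\kappa$. By Markov's inequality,
$$\Pr[X_L<x_0]\le e^\kappa(e^{-\theta_*}+\kappa)\le1-\beta+\gamma/2+4\kappa.$$
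Given $X_L\ge x_0$, some target is missed with probability at most $Ne^{-\beta x_0/N}\le\kappa$. As $\gamma/2+5\kappa\le\gamma$, part (b) follows. ∎

**Proof of Theorem 4.2.** Use the instance of Section 4.2. Outside the decoy gadgets, priority gains are at most $k$. So priority steps seed decoys, and AAS is safe. The seed set $\{o_1,\dots,o_k\}$ is safe and has weight 1.

*Greedy steps.* Call a history *regular* if no decoy has fired and every other lottery that has fired has won. On a regular history, let a greedy step of $\pi$ seed the first unused $u_i$. On other histories, let it seed an exact maximizer. We check that this is a legal $\alpha$-AAS policy.

Consider a regular history with no win so far. The weighted gain of the first unused $u_i$ is at least $\alpha/k+(k-i)\eta+\eta/2$. Each later $u_j$ has gain at most $\alpha/k+(k-i)\eta$. By Lemma 4.1(a), every other node has gain at most $1/k$. After a win, only the unused $u_j$ have positive weighted gain, and the first has the largest.

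In both cases the gain of $u_i$ strictly exceeds $\alpha$ times that of any other node. So for large $M$ the choice is legal, and for $\alpha=1$ it is forced.

*Distribution of $K$.* Consider an ideal experiment in which decoys never fire, and the lottery of each $u_i$ independently wins with probability $\alpha/k$ and otherwise does not fire. By Lemma 4.1, it can be coupled with the real experiment so that the two differ with probability at most $2k\eta$.

In the ideal experiment the slack starts at 1. After $j\ge1$ initial greedy steps it equals $1-j+|A\cap P|$. This is $Y-j$ if no lottery has won. Since $D\ge Y$, it is $D-j$ otherwise. Once the slack is zero, the decoys keep it there. Thus $K=Y$ if the first $Y$ lotteries lose, and $K=D$ otherwise.

By Lemma 3.3, the ideal $K$ has distribution $\mu$, and the prizes are collected with probability $R(\mu)$. In the real experiment, the distribution of $K$ is therefore within $2k\eta$ of $\mu$, and the expected weight is at most $R(\mu)+2k\eta+k^2\eta$. Take $\eta$ small and then $M$ large. ∎

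**Proof of Corollary 4.3.** Inequality (4) holds trivially for $i=0$. If (4) holds, averaging it over $(i,j)=(Y,D)$ gives $\mathbb E_\mu[c(K)]\le R(\mu)$. So $c$ is valid by Theorem 3.2.

Conversely, take $\mu=q^i\langle i\rangle+(1-q^i)\langle j\rangle$ with $1\le i\le j$. The proof of Lemma 3.3 gives $Y=i$, so $R(\mu)=1-q^i$. Theorem 4.2 with $\delta\to0$ shows that every valid $c$ satisfies (4).

The function $c^*$ is valid by the choice $h=k$ in (3). If $c$ is valid and $c(k)=1-q^k$, then (4) with $j=k$ says that $c(i)\le c^*(i)$.

Finally, Lemma 3.3 gives
$$\mathbb E_\mu[1-q^K]-R(\mu)=\mathbb E\big[(1-q^Y)(q^Y-q^D)\big].$$
For $Y\ge1$ this vanishes only if $Y=D$ almost surely. By independence, both are then constant, and $\mu$ is a point mass. ∎

**Proof of Corollary 4.4.** Let $x=\mathbb E[K]/k=1-(1-t)e^{-\alpha t}$. The function $\psi(v)=v(1+\alpha^{-1}\ln v)$ is convex on $(0,1]$ and strictly increasing on $[e^{-\alpha},1]$. Using Lemma 3.3, the bound $q^Y\le e^{-\alpha Y/k}$ and Jensen's inequality,
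$$\psi(e^{-\alpha t})=1-x\ge\mathbb E\big[q^Y(1-Y/k)\big]\ge\mathbb E[\psi(q^Y)]\ge\psi(1-R(\mu)).$$
Hence $1-R(\mu)\le e^{-\alpha t}$, and Theorem 3.2 gives the guarantee.

For the converse, apply Theorem 4.2 to $\mu=q^i\langle i\rangle+(1-q^i)\langle k\rangle$ with $i=\lceil tk\rceil$. As $k\to\infty$, the mean of $\mu$ divided by $k$ tends to $x$, and $R(\mu)=1-q^i$ tends to $r_\alpha(x)$. ∎

### A.4 Proofs for Section 5

**Proof of Theorem 5.1.** By moving $t$ slightly and halving $\xi$, we may assume that $\tau$ is rational. Fix a positive rational $\delta\le t\xi/20$, and apply Section 5.1 to an instance of Theorem A.1 with $\delta'=\delta/5$.

Coverage instances with bounded $k$ can be solved by enumeration. We therefore assume that $k$ is large, and $o(1)$ refers to $k\to\infty$. We measure spread by weight. A polynomial $M$ makes the resulting error $o(1/k)$, and the whole construction takes polynomial time. Define
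$$F(x)=1-x-\tau e^{-x}.$$
This function is strictly decreasing on $[0,1]$, with $F(t)=0$ and $F'(x)\le-t$ for $x\ge t$.

*Step 1: typical runs.* Suppose a lottery with parameter $\beta$ has not fired. A step can fire it only by seeding one of its nodes, and then only along a path of inactive nodes, whose edges are unobserved. By Lemma 4.1(a), this has conditional probability at most $\beta$.

Call a run *typical* if the following three conditions hold.

1. For every family of set nodes covering a fraction $f$ of $U$, and every set of $b$ nodes $u_i$, the fraction of relays reachable from them is within $1/k$ of $1-(1-f)q^b$.
2. At all times, the number of live edges leaving active relays is within $k^{2/3}$ of $\tau k$ times the fraction of active relays.
3. No decoy lottery fires.

Under every policy, a run is typical with probability $1-o(1)$. Condition 1 fails with probability at most $2^{|\mathcal S|+k+1}e^{-2|U|/k^2}=o(1)$, by Hoeffding's inequality and a union bound.

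For condition 2, list the relays in order of activation, breaking ties by index and appending those never activated. The edge leaving a relay ends in a sink and is unobserved until the relay is active. So the statuses in this order are independent Bernoulli variables of mean $\tau k/|U|$. Kolmogorov's inequality bounds the failure probability by $k^{-1/3}$. Condition 3 fails with probability at most $k\cdot k^{-2}$.

*Step 2: in the YES case, $\mathrm{OPT}\ge1-o(1)$.* Seed the next set of the partition whenever the slack is positive, and an unused decoy otherwise. This policy is safe. On a typical run, the slack after $j$ initial set nodes is at least $(1-\tau)(k-j)-k^{2/3}$. So the policy seeds $k-o(k)$ disjoint sets, and collects weight $1-o(1)$.

*Step 3: the instance lies in $\mathcal I(t,\xi)$.* The graph is acyclic. Outside the decoy gadgets, priority gains are at most $|U|$. So priority steps seed decoys, and exact AAS is safe.

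Until a main lottery fires, an unused $u_i$ has weighted gain at least $(1+\delta)/k-1/k^2$, while nodes of all other kinds have gain at most $1/k$. Hence the greedy steps seed the nodes $u_i$.

On a typical run with no firing, the slack after $j$ such steps is $k(F(j/k)+o(1))$, uniformly in $j$. It therefore first vanishes after $(t+o(1))k$ steps, and then stays zero. If a main lottery wins earlier, at least $|U|\ge T$ priority nodes become active, and $K=k$.

Each seeded $u_i$ fires with conditional probability $1/k-O(k^{-2})$, and fires without winning with probability at most $k^{-2}$. It follows that the distribution of $K/k$ tends to $\mu_t$, which gives the required coupling for large $k$.

*Step 4: a good policy finds a good partial cover.* Consider any safe policy on a YES instance. Let $a$ be the number of steps that seed set nodes, and let $f$ be the fraction of $U$ covered by those sets. Let $b$ be the number of steps that seed nodes of main lotteries, including their roots. Let $Q$ be the event that no main lottery fires. Call a run *lucky* if $f>1-q^a+\delta$.

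Track the product of $q^{-b}$ and the indicator that no main lottery has fired so far. Each step counted by $b$ multiplies the first factor by $1/q$, and preserves the second with conditional probability at least $q$. Other steps change neither. Therefore
$$\mathbb E[\mathbf 1_Q\,q^{-b}]\ge1,\qquad\text{and always}\qquad q^{-b}\le q^{-k}\le4.\tag{6}$$

Consider a typical run in $Q$ that is not lucky. At most $k$ relays are seeded directly, so the fraction of active relays is at most
$$1-(1-f)q^b+o(1)\le1-q^{a+b}+\delta+o(1).$$
Every active priority node is either a seed or the head of a live edge from an active relay. Safety thus implies
$$T\le(k-a-b)+\tau k\,(1-q^{a+b}+\delta)+o(k).$$
With $x=(a+b)/k$, this gives $F(x)\ge-\delta-o(1)$. Hence $x\le t+\delta/t+o(1)$, and so $q^{a+b}\ge e^{-t}-\delta/t-o(1)$.

On this run, a prize is active only if it is covered or directly seeded. So the inactive prizes have weight at least
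$$1-f-o(1)\ge q^{-b}q^{a+b}-\delta-o(1)\ge e^{-t}q^{-b}-5\delta/t-o(1).$$

Suppose that lucky runs have probability at most $\delta$. By (6), the expected weight of the inactive prizes is then at least
$$e^{-t}(1-4\delta)-5\delta/t-o(1)\ge e^{-t}-9\delta/t-o(1).$$
The nodes $u_i$ have total weight $\delta$. So the spread is at most
$$1-e^{-t}+10\delta/t+o(1)\le1-e^{-t}+\xi/2+o(1).$$
By Steps 2 and 3, a policy with the guarantee in the theorem must therefore be lucky with probability more than $\delta$.

*Step 5: deciding the coverage instance.* Simulate such a policy within its polynomial time bound, sampling the edges with negligible error. Extend its $a$ sets by $k-a$ greedy coverage steps. Accept if the resulting sets cover more than a $1-1/e+\delta/5$ fraction of $U$.

A NO instance is never accepted. On a YES instance, each greedy coverage step multiplies the uncovered fraction by at most $q$. After a lucky run, the final uncovered fraction is therefore at most
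$$(q^a-\delta)q^{k-a}\le1/e-\delta/4,$$
and we accept. This happens with probability bounded below by a positive constant. Repetition and Theorem A.1 give NP = RP. ∎

**Proof of Corollary 5.2.** (a) The mean of $\mu_t$ is $1-(1-t)e^{-t}$. Choose $t$ so that this equals $x$, and apply Theorem 5.1.

(b) If the inequality fails, then by continuity it fails at some $t\in(0,1)$. Equivalently,
$$e^{-t}c(t)+(1-e^{-t})c(1)>1-e^{-t}.$$
Since $c$ is bounded and uniformly continuous, for small enough $\xi$ every instance of $\mathcal I(t,\xi)$ has $\mathbb E[c(K/k)]\ge1-e^{-t}+\xi$. The assumed guarantee then contradicts Theorem 5.1. ∎
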